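\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}

\newcommand{\A}{\mathbf{A}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}

\title{Eigenvector Method and the subgroups of a committee: how many alternatives make every outcome possible?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Eigenvector Method is known to overturn some unanimous choices when pairwise comparison matrices are aggregated by the geometric mean. We ask whether it leaves any connection between the priorities of the $2^k-1$ subgroups of $k$ decision-makers, whose comparisons may be any positive numbers. It does not if there are enough alternatives. The weight vectors of all subgroups can be prescribed independently once the number of alternatives reaches $(1+O(1/k))\,2^{k+1}/k$, and this is asymptotically minimal. With as many alternatives, all rankings can be prescribed with arbitrarily small inconsistency. Prescribing which of two given alternatives wins in each subgroup takes only $\Theta(2^{k/2}/k)$ alternatives, although there are then fewer comparisons than subgroups for large $k$.

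\medskip\noindent\textbf{\emph{JEL} classification number}: C44, D71

\medskip\noindent\textbf{\emph{MSC} classes}: 90B50, 91B08, 15B48
\end{abstract}

\section{Introduction}

\citet{PM} have found that the Eigenvector Method may reject, on the basis of the aggregated matrix, an alternative that is the best for every decision-maker. \citet{Cs17} has traced this to right-left asymmetry and proved that four alternatives are necessary and sufficient for it. Both papers compare the individuals with the whole group. However, a committee of $k$ members has $2^k-1$ subgroups, and each has its own aggregated matrix, which decides if the other members are absent. Do the priorities of some subgroups restrict those of the others at all? If not, how many alternatives does it take for all restrictions to disappear?

We allow any positive numbers as comparisons, and prove the following:
(1) the weight vectors of all subgroups can be prescribed exactly and independently, and the minimal number of alternatives for this is $(1+O(1/k))\,2^{k+1}/k$ (Theorem~\ref{T1});
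(2) the minimal number is of order $2^k/k$ for rankings, and a number of this order suffices even if all matrices must be arbitrarily close to consistency (Theorem~\ref{T2});
(3) if only the order of a fixed number $m\ge2$ of leading alternatives is prescribed, the minimal number is of order $\sqrt{\log m!}\;2^{k/2}/k$ as $k\to\infty$ (Theorem~\ref{T3}).

\citet{BC} survey what is known about group rank reversal. The closest result is due to \citet{FJ}: with at least four alternatives, the right and inverse left eigenvectors may have any two orders, even near consistency. This amounts to prescribing the rankings of two decision-makers with opposite matrices. \citet{Tran} obtains arbitrary rankings by varying the method, and \citet{Saari} obtains them in positional voting by varying the set of candidates. We know of no earlier study of the Eigenvector Method on all subsets of the decision-makers.

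\section{Priorities of subgroups}

There are $n\ge2$ alternatives and a set $K=\{1,\dots,k\}$ of $k\ge2$ decision-makers. A \emph{subgroup} is a nonempty set $S\subseteq K$, and $\chi_S\in\{0,1\}^k$ is its indicator vector. For $x\in\R^k$, we write
\[
x(S)=\sum_{\ell\in S}x_\ell \qquad\text{and}\qquad \bar x(S)=x(S)/|S|.
\]
The base of $\log$ is two.

\begin{definition}
\emph{Profile}: A positive $n\times n$ matrix $\A=[a_{ij}]$ with $a_{ij}a_{ji}=1$ for all $i,j$ is called a \emph{pairwise comparison matrix}. A \emph{profile} consists of one such matrix $\A^{(\ell)}$ for each $\ell\in K$.
\end{definition}

We will define profiles by giving certain entries. It is always understood that the transposed entries are their reciprocals, and that all remaining entries equal $1$.

\begin{definition}
\emph{Matrix of a subgroup}: Given a profile, the \emph{matrix of subgroup} $S$ is the pairwise comparison matrix $\A^S$ with entries $a^S_{ij}=\bigl(\prod_{\ell\in S}a^{(\ell)}_{ij}\bigr)^{1/|S|}$.
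\end{definition}

Thus every subgroup uses the aggregation rule of \citet{AS}.

\begin{definition}
\emph{Eigenvector Method} ($EM$) \citep{Saaty}: A \emph{weight vector} is a positive vector with coordinate sum $1$. $EM$ assigns to $\A$ the weight vector $\w^{EM}(\A)$ that is a right eigenvector for the Perron eigenvalue $\lambda_{\max}(\A)$, and ranks the alternatives by decreasing weight. The \emph{inconsistency index} of $\A$ is $(\lambda_{\max}(\A)-n)/(n-1)$.
\end{definition}

By Perron's theorem, every positive eigenvector of $\A$ is a multiple of $\w^{EM}(\A)$. The Perron eigenvalue is simple, so $\w^{EM}$ is a smooth function of $\A$.

We also use \emph{invariance to row multiplication} \citep{Cs17}: if row $i$ of $\A$ is multiplied and column $i$ is divided by $\alpha>0$, then, up to normalization, the weight of $i$ is multiplied by $\alpha$ and the other weights do not change.

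\section{Universality properties}

The axiom of \emph{aggregation invariance} \citep{Cs17} says that a preference shared by several matrices holds in their aggregate, too. \emph{Group-coherence for choice} demands this only for the best alternative. The following properties describe the opposite extreme. Each refers to given values of $n$ and $k$.

\begin{property}
\emph{Weight universality} ($WU$): $EM$ is \emph{weight universal} if, whenever a weight vector $\w^S$ is given for each subgroup $S$, there is a profile with $\w^{EM}(\A^S)=\w^S$ for all $S$.
\end{property}

Under $WU$, the exact weights of all proper subgroups exclude no weight vector for the whole committee.

\begin{property}
\emph{Rank universality} ($RU$): $EM$ is \emph{rank universal} if, whenever a strict ranking $\succ_S$ of the alternatives is given for each subgroup $S$, there is a profile in which $EM$ derives $\succ_S$ from $\A^S$ for all $S$.
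\end{property}

\begin{property}
\emph{Choice universality} ($CU_m$): Let $2\le m\le n$. $EM$ is \emph{choice universal for $m$ contenders} if, whenever a strict ranking $\succ_S$ of $\{1,\dots,m\}$ is given for each subgroup $S$, there is a profile in which, for all $S$, the vector $\w^{EM}(\A^S)$ orders $1,\dots,m$ according to $\succ_S$ and puts them strictly above all other alternatives.
\end{property}

$CU_2$ means that any family of subgroups can be made to choose alternative $1$, while all the other subgroups choose alternative $2$.

Clearly, $WU\Rightarrow RU\Rightarrow CU_m$, and $RU$ is the same as $CU_n$. None of them holds for $n\le3$, when $EM$ equals the row geometric mean \citep{CW} and is therefore aggregation invariant.

\section{Analysis of the Eigenvector Method}

Our constructions start by dividing the subgroups into few classes, on each of which a linear function can take arbitrary values. Such partitions are the basis of the tropical approach to secant varieties of \citet{Draisma}. The idea of cutting off one simplex at a time appears in \citet{LMR}. We apply it to cones, and continue until no vector is left. Put
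\[
q_k=\Bigl\lfloor\,\sum_{r=1}^k\frac{2^{r-1}}{r}\Bigr\rfloor=\bigl(1+O(1/k)\bigr)\frac{2^k}{k}.
\]

\begin{lemma}\label{L1}
There are $q\le q_k$ vectors $f_1,\dots,f_q\in[1,\infty)^k$ such that
\begin{enumerate}
\item[(a)] for each subgroup $S$, a unique index $p=p(S)$ maximizes $f_p(S)$;
\item[(b)] for each $p$, the vectors $\chi_S$ with $p(S)=p$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
We first claim that for every nonempty set $Z$ of nonzero $0$--$1$ vectors, there is a linear form $\varphi$ that has no zero on $Z$ and for which $\{z\in Z:\varphi(z)>0\}$ is a basis of the span of $Z$.

Use induction on the dimension $r$ of the span. Distinct members of $Z$ are not proportional, so $Z$ is a single vector if $r=1$. Let $r\ge2$. The cone generated by $Z$ is pointed, hence it has a facet. In other words, some linear form $\psi$ is nonnegative on $Z$, and $Z_0=Z\cap\ker\psi$ spans a space of dimension $r-1$. Take a form $\varphi_0$ that works for $Z_0$. The vectors $z/\psi(z)$ with $z\in Z\setminus Z_0$ are distinct. After a small perturbation of $\varphi_0$, which keeps its signs on $Z_0$, the numbers $\varphi_0(z)/\psi(z)$ are therefore distinct, too. Choose $\theta$ slightly below the largest of them. Then $\varphi=\varphi_0-\theta\psi$ agrees with $\varphi_0$ on $Z_0$, is positive at exactly one vector of $Z\setminus Z_0$, and is negative at the others. This proves the claim.

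Start from all nonzero $0$--$1$ vectors, remove the basis $B_1$ cut off by such a form $\varphi_1$, and repeat with the remaining vectors. This gives a partition $B_1,\dots,B_q$ and forms $\varphi_1,\dots,\varphi_q$ such that, on $B_p$, the form $\varphi_p$ is positive and $\varphi_1,\dots,\varphi_{p-1}$ are negative. For small $\eta>0$, the unique largest of the forms $\eta\varphi_1,\eta^2\varphi_2,\dots,\eta^q\varphi_q$ at each vector of $B_p$ is the $p$th. Let $f_p$ be the coefficient vector of $\eta^p\varphi_p$ plus a large vector that does not depend on $p$. Then (a) and (b) hold.

It remains to bound $q$. Number the vectors from $1$ to $2^k-1$ in the reverse order of their removal. An $r$-dimensional subspace projects injectively onto some $r$ coordinates, so it contains at most $2^r-1$ nonzero $0$--$1$ vectors. A vector whose number is between $2^{r-1}$ and $2^r-1$ was removed from a set of at least $2^{r-1}$ vectors, so its class has at least $r$ elements. Since $q$ is the sum, over all vectors, of the reciprocal of the size of their class, $q\le\sum_{r=1}^k2^{r-1}/r$.
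\end{proof}

\begin{theorem}\label{T1}
The Eigenvector Method is weight universal if $n\ge2q_k+1$, and it is not weight universal if $n<2(2^k-1)/k$. Both bounds are $(1+O(1/k))\,2^{k+1}/k$.
\end{theorem}

\begin{proof}
The weights of the subgroups form a smooth map from the space of profiles, of dimension $kn(n-1)/2$, to a space of dimension $(2^k-1)(n-1)$. If $n<2(2^k-1)/k$, the first dimension is smaller, so the image has measure zero.

Let $n\ge2q_k+1$, take the vectors of Lemma~\ref{L1}, and index the alternatives modulo $n$. For $t>0$ and a collection $\xi$ of vectors $\xi_{i,p}\in\R^k$, define a profile by
\begin{equation}\label{E1}
a^{(\ell)}_{i,i+p}=\exp\bigl((tf_p+\xi_{i,p})_\ell\bigr)\qquad(1\le i\le n,\ 1\le p\le q).
\end{equation}
This is legitimate because the unordered pairs $\{i,i+p\}$ are distinct when $n\ge2q+1$. By Lemma~\ref{L1}(b), the linear map
\begin{equation}\label{E2}
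\xi\mapsto\bigl(\bar\xi_{i,p(S)}(S)\bigr)_{i,S}\in\R^{n(2^k-1)}
\end{equation}
is surjective.

Let the weight vectors $\w^S$ be given. Put $\Lambda_S(t)=\exp\bigl(t\bar f_{p(S)}(S)\bigr)$ and
\[
\Psi_t(\xi)_{i,S}=\ln\frac{(\A^S\w^S)_i}{\Lambda_S(t)\,w_i^S}.
\]
Row $i$ of $\A^S$ contains $\exp\bigl(t\bar f_p(S)+\bar\xi_{i,p}(S)\bigr)$ in column $i+p$ and $\exp\bigl(-t\bar f_p(S)-\bar\xi_{i-p,p}(S)\bigr)$ in column $i-p$. Its other entries are ones. Recall that $\bar f_p(S)\ge1$. By Lemma~\ref{L1}(a), all entries of the row except the one in column $i+p(S)$ are $o(\Lambda_S(t))$ as $t\to\infty$. Hence $\Psi_t$ converges, uniformly on bounded sets, to the affine map
\[
\Psi_\infty(\xi)_{i,S}=\bar\xi_{i,p(S)}(S)+\ln\bigl(w^S_{i+p(S)}/w^S_i\bigr).
\]

As \eqref{E2} is surjective, there is an affine map $R$ with $\Psi_\infty(R(y))=y$ for all $y$. The continuous maps $y\mapsto y-\Psi_t(R(y))$ tend to zero uniformly on the closed unit ball, so they map the ball into itself for large $t$. Brouwer's theorem provides a fixed point $y$, and $\xi=R(y)$ satisfies $\Psi_t(\xi)=0$. This says that $\A^S\w^S=\Lambda_S(t)\w^S$ for every $S$. Since $\w^S$ is a weight vector, it equals $\w^{EM}(\A^S)$.
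\end{proof}

For instance, $5$, $7$, $11$ and $17$ alternatives suffice for two, three, four and five decision-makers, respectively.

The matrices above are highly inconsistent. We will see that this can be avoided if only rankings are prescribed. On the other hand, comparing dimensions gives no lower bound for rankings. It is replaced by counting regions in the manner of \citet{Warren}.

\begin{lemma}\label{L2}
If the Eigenvector Method satisfies $CU_m$, then
\[
(2^k-1)\log m!\le kn^2(2k+3\log n).
\]
\end{lemma}

\begin{proof}
For $i<j$, let $c$ be the row vector with $1$ in position $i$, with $-1$ in position $j$, and with zeros elsewhere. Let $\Delta_{ij}(\A)$ be the determinant with rows $c,c\A,\dots,c\A^{n-1}$. It is homogeneous of degree $\binom n2$ in the entries of $\A$. If $i$ and $j$ have equal weights, all these rows are orthogonal to $\w^{EM}(\A)$, so $\Delta_{ij}(\A)=0$.

The polynomial $\Delta_{ij}$ does not vanish on all pairwise comparison matrices. To see this, assume by symmetry that $(i,j)=(1,2)$, and set $a_{r,r+1}=\alpha$ for $1\le r<n$. As $\alpha\to\infty$, the matrix $\A/\alpha$ tends to the matrix with ones directly above the diagonal and zeros elsewhere. There $\Delta_{12}$ is a triangular determinant equal to $1$.

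Let $L$ be the least common multiple of $1,\dots,k$. It is known that $L\le3^k$ \citep{Hanson}. Parametrize the profiles by $N=k\binom n2$ positive variables through $a_{ij}^{(\ell)}=y_{ij\ell}^L$ for $i<j$, and let $Y$ be the product of all variables. Since $|S|$ divides $L$, each entry of $Y^L\A^S$ is a monomial of degree at most $2LN$. Consequently,
\[
P=Y\prod_S\prod_{i<j}\Delta_{ij}\bigl(Y^L\A^S\bigr)
\]
is a polynomial. It is nonzero, as $\A^S$ can be any pairwise comparison matrix. Its degree $\delta$ is at most $N+2^k\binom n2^2\cdot2LN\le N+k6^kn^6/4$, whence $2\delta+1\le16^kn^6$.

A real algebraic set in $\R^M$ defined in degree at most $d$ has at most $d(2d-1)^{M-1}$ connected components \citep{Milnor}. Applied to the equation $y_0P(y)=1$, this shows that $\{P\ne0\}$ has at most $(2\delta+1)^{N+1}\le(16^kn^6)^{kn^2/2}$ components.

A component that meets the positive orthant is contained in it. No subgroup has a tie on such a component, so all rankings are constant there. Each of the $(m!)^{2^k-1}$ families of rankings in $CU_m$ is realized on a nonempty open set, which must meet $\{P\ne0\}$. Hence there are at least as many components as families, and it remains to take logarithms.
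\end{proof}

\begin{theorem}\label{T2}
Let $n\ge2q_k+1$ and $\varepsilon>0$. Any rankings of the subgroups, ties allowed, are produced by the Eigenvector Method from a profile whose entries lie between $1/(1+\varepsilon)$ and $1+\varepsilon$. In this profile, the inconsistency index of every subgroup is at most $\varepsilon$.

Conversely, if $k$ is sufficiently large, rank universality requires $n\ge2^k/(28k)$, whatever inconsistency is permitted.
\end{theorem}

\begin{proof}
Use profile \eqref{E1} again. At $\xi=0$, every $\A^S$ is circulant, so its rows have a common sum $\rho_S(t)$. For fixed $t$, consider the system
\begin{equation}\label{E3}
\A^S\w^S-\rho_S(t)\w^S=0\qquad\text{for all }S
\end{equation}
in the variables $\xi$ and $\w^S\in\R^n$, without normalization. It holds if $\xi=0$ and all coordinates of all $\w^S$ equal $1$. The derivative of its left-hand side with respect to $\xi$ at this point is the linear map $J(t)$ given by
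\[
(J(t)\xi)_{i,S}=\sum_{p=1}^q\Bigl[\exp\bigl(t\bar f_p(S)\bigr)\,\bar\xi_{i,p}(S)-\exp\bigl(-t\bar f_p(S)\bigr)\,\bar\xi_{i-p,p}(S)\Bigr].
\]
If row $(i,S)$ is divided by $\Lambda_S(t)$, this map tends to the surjection \eqref{E2} as $t\to\infty$. Therefore some minor of $J(t)$ of order $n(2^k-1)$ is not identically zero. The minor is an entire function of $t$, so it is nonzero for all sufficiently \emph{small} $t>0$.

Fix such a $t$, small enough that all entries of the profile lie strictly between $1/(1+\varepsilon)$ and $1+\varepsilon$ at $\xi=0$. By the implicit function theorem, \eqref{E3} has a solution $\xi$ close to zero whenever all $\w^S$ are close enough to $(1,\dots,1)$. Vectors arbitrarily close to $(1,\dots,1)$ represent every ranking, which proves the first statement. The entries of $\A^S$ obey the same bounds as those of the profile. The Perron eigenvalue is at most the largest row sum, so $\lambda_{\max}(\A^S)\le n+(n-1)\varepsilon$.

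For the converse, apply Lemma~\ref{L2} with $m=n$. The inequalities $n!\ge n^{n/2}$ and $2^k-1\ge2^{k-1}$ give
\[
2^k\le4kn\,(2k/\log n+3).
\]
For large $k$, this rules out $n\le2^{k/2}$. Thus $\log n>k/2$, and $2^k\le28kn$.
\end{proof}

For two decision-makers, the minimum for $RU$ is exactly four. This follows by applying the perturbation argument of \citet{FJ} to the $4\times4$ matrix $\mathbf B$ of \citet{Cs17}, for which
\begin{align*}
\w^{EM}(\mathbf B)&\approx(0.3242,\,0.3502,\,0.2821,\,0.0435),\\
\w^{EM}(\mathbf B^\top)&\approx(0.0886,\,0.0905,\,0.1104,\,0.7105).
\end{align*}
Make the weights of both matrices uniform by row multiplications. Their aggregate is then consistent, with weights proportional to $\bigl(w_i^{EM}(\mathbf B)\,w_i^{EM}(\mathbf B^\top)\bigr)^{-1/2}$, and these four numbers are distinct. Relabelling the alternatives gives any strict group ranking, after which small row multiplications give any two individual rankings.

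We turn to choice universality. For fixed $m$, Lemma~\ref{L2} only requires $n$ to be of order $2^{k/2}/k$. A profile of that size has $O(2^k/k)$ entries, too few to prescribe even the ratio of two weights in every subgroup. Nevertheless, this order is attained. The construction relies on the max-plus limit of the Perron vector (see \citet{ABG} and \citet{Tran}), and we prove the version needed here.

Let $\Gamma$ be a directed graph on the alternatives with a vertex $o$ that is reachable from all vertices. Suppose that $\Gamma$ has a directed cycle, and that all its directed cycles are triangles through $o$. In particular, it has no loops or opposite arcs. Let each arc $ij$ carry a \emph{label} $x_{ij}\in\R^k$. For a directed path or cycle $\pi$, denote the sum of its labels by $x_\pi$ and the number of its arcs by $|\pi|$. For each subgroup $S$ and each $i\ne o$, define
\[
\mu(S)=\frac13\max_{\pi\text{ cycle}}x_\pi(S),\qquad
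H_i(S)=\max_{\pi\text{ path from }i\text{ to }o}\bigl(x_\pi(S)-|\pi|\,\mu(S)\bigr),
\]
and put $H_o(S)=0$.

\begin{lemma}\label{L3}
For every such labelled graph, there is a profile in which $H_i(S)>H_j(S)$ implies $w_i^{EM}(\A^S)>w_j^{EM}(\A^S)$ for all $i$, $j$ and $S$.
\end{lemma}

\begin{proof}
Set $a_{ij}^{(\ell)}=\alpha\exp\bigl(\tau(x_{ij})_\ell\bigr)$ for each arc $ij$. Fix $S$ and $\tau>0$. As $\alpha\to\infty$, the matrix $\A^S/\alpha$ tends to the matrix $\mathbf M$ with entries $\exp(\tau\bar x_{ij}(S))$ on the arcs and zeros elsewhere. The spectral radius $\rho$ of $\mathbf M$ is positive because $\Gamma$ has a cycle. By continuity of the spectral radius, every limit point $\w$ of $\w^{EM}(\A^S)$ is a nonnegative, nonzero solution of $\mathbf M\w=\rho\w$.

As no cycle avoids $o$, repeated substitution in these equations leads to
\[
w_i=w_o\sum_{\pi\text{ path from }i\text{ to }o}\rho^{-|\pi|}\exp\bigl(\tau\bar x_\pi(S)\bigr)\qquad(i\ne o).
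\]
Hence $\w$ is positive and is the only limit point. The equation of row $o$ now gives $\rho^3=\sum_{\pi\text{ cycle}}\exp(\tau\bar x_\pi(S))$. Letting $\tau\to\infty$, we obtain
\[
\frac{|S|}{\tau}\ln\rho\to\mu(S)\qquad\text{and}\qquad\frac{|S|}{\tau}\ln\frac{w_i}{w_o}\to H_i(S).
\]
There are finitely many strict inequalities to satisfy, so it suffices to choose first $\tau$ and then $\alpha$ large.
\end{proof}

\begin{theorem}\label{T3}
There is an absolute constant $C$ with the following property. Let $m\ge2$, let $k$ be sufficiently large in terms of $m$, and let $n\ge m$. Then the Eigenvector Method satisfies $CU_m$ if
\[
n\ge C\sqrt{\log m!}\;\frac{2^{k/2}}{k},
\]
and it does not satisfy $CU_m$ if $n<\frac14\sqrt{\log m!}\;2^{k/2}/k$.
\end{theorem}

\begin{proof}
Write $\beta=\log m!$. If $n<\sqrt\beta\,2^{k/2}/(4k)$ and $k$ is large, then $\log n\le k$, so
\[
kn^2(2k+3\log n)\le5k^2n^2<(2^k-1)\beta.
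\]
By Lemma~\ref{L2}, $CU_m$ fails.

For the positive statement, let the rankings $\succ_S$ be given. We encode the rankings of many subgroups in a single integer, store this integer in the Perron eigenvalue, and read it out with few additional alternatives. Packing many answers into one parameter is a known device for neural networks \citep{BMM}. It works here because the eigenvalue occurs in the equation of every row, so the stored integer can be used repeatedly.

\emph{Step 1: Encoding.}
Let $\kappa$ be the largest integer with $2^\kappa\beta\le k/7$. Then $2^\kappa>k/(14\beta)$, and $1\le\kappa\le\log k$ for large $k$. Partition $K$ into sets $Q_1,Q_2,Q_3,Q_4$ with $|Q_4|=\kappa$ and $k/4\le|Q_r|\le k/3+1$ for $r\le3$.

A \emph{list} assigns a strict ranking of $\{1,\dots,m\}$ to each $T\subseteq Q_4$. There are $D+1=(m!)^{2^\kappa}\le2^{k/7}$ lists. Choose $\succ_\emptyset$ arbitrarily. Every $U\subseteq K\setminus Q_4$ determines the list that assigns $\succ_{U\cup T}$ to $T$. Number the lists from $0$ to $D$ so that the list of $U=\emptyset$ has number $0$. For a subgroup $S$, let $v(S)$ be the number of the list of $S\setminus Q_4$. Thus
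\begin{equation}\label{E4}
\text{list number }v(S)\text{ assigns }\succ_S\text{ to }S\cap Q_4.
\end{equation}

\emph{Step 2: Four families of vectors.}
Put $g_T=\chi_T/\sqrt{|T|}$ for nonempty $T\subseteq K$, and $g_\emptyset=\chi_K/(2k)$. Note that $0<g_\emptyset(S)\le1/2$ for every subgroup $S$.

For $r=2,3,4$, let $F_r=\{g_T:T\subseteq Q_r\}$. The unique maximizer of $f(S)$ over $f\in F_r$ is $g_{S\cap Q_r}$. If $S$ meets $Q_r$, this follows from the Cauchy--Schwarz inequality, and the maximum is at least $1$. Otherwise, only $g_\emptyset$ gives a positive value.

Let $F_1$ consist of $g_\emptyset$ and the vectors that Lemma~\ref{L1} provides for the decision-makers in $Q_1$, extended by zeros. Again the maximizer is unique for each $S$, and it is $g_\emptyset$ exactly if $S\cap Q_1=\emptyset$.

Let $E=F_1\times F_2\times F_3$. For $e\in E$, let $h_e$ be the sum of its three components. Each subgroup $S$ has a unique $e=e(S)$ maximizing $h_e(S)$, and the maximum is
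\[
G(S)=\sum_{r=1}^3\max_{f\in F_r}f(S).
\]
Since $|Q_1|\ge k/4$, we have, with absolute constants,
\begin{equation}\label{E5}
|E|\le\bigl(q_{|Q_1|}+1\bigr)2^{|Q_2|+|Q_3|}=O\bigl(2^{k-\kappa}/k\bigr)=O\bigl(\beta\,2^k/k^2\bigr).
\end{equation}

Fix $e$, and consider the distinct sets $S\setminus Q_4$ with $e(S)=e$. They all have the same intersection with $Q_2\cup Q_3$. If the first component of $e$ is $g_\emptyset$, there is only one such set. Otherwise, their indicator vectors are linearly independent by Lemma~\ref{L1}(b). Now $v(S)$ depends only on $S\setminus Q_4$, and vanishes if this set is empty. In both cases, there is therefore a vector $\xi_e\in\R^k$, zero on $Q_4$, such that
\[
\xi_e(S)=-v(S)\qquad\text{whenever }e(S)=e.
\]

\emph{Step 3: The graph.}
For $1\le i\le m$, $0\le d\le D$ and $T\subseteq Q_4$, choose scores $s_{i,d,T}\in(0,1)$ such that $s_{1,d,T},\dots,s_{m,d,T}$ represent the ranking assigned to $T$ by list $d$. Let $t$ be a large number. A \emph{link} with label $x$ is a path of two arcs through a new vertex of its own, with labels $x$ and $0$. The graph $\Gamma$ has three parts.

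\begin{itemize}
\item \emph{Storage.} Take a vertex $o$ and two further disjoint sets $X,X'$ of $\lceil\sqrt{|E|}\,\rceil$ vertices each. Assign a different pair $(u,u')\in X\times X'$ to each $e\in E$, and draw the arc $uu'$ with label $th_e+\xi_e$. Delete the unused vertices of $X\cup X'$. Draw arcs with label $0$ from $o$ to all vertices of $X$, and from all vertices of $X'$ to $o$.

\item \emph{Chain.} Let $c_0=o$. For $1\le d\le D$, take new vertices $c_d,c_d',c_d''$. Draw a link with label $2tf$ from $c_d$ to $c'_d$ for each $f\in F_1$, from $c'_d$ to $c''_d$ for each $f\in F_2$, and from $c''_d$ to $c_{d-1}$ for each $f\in F_3$.

\item \emph{Contenders.} Take new vertices $1,\dots,m$. For all $1\le i\le m$, $0\le d\le D$, $T\subseteq Q_4$ and $\ell\in K$, draw a link from $i$ to $c_d$ with label
\[
tg_T+\bigl(D^2-d^2+s_{i,d,T}\bigr)\chi_{\{\ell\}}.
\]
\end{itemize}

By \eqref{E5}, the storage has $O(\sqrt\beta\,2^{k/2}/k)$ vertices. The chain has $O(D\,2^{k/3})=O(2^{10k/21})$ vertices, and the last part has $O(mk^22^{k/7})$. For fixed $m$, both of these are $o(2^{k/2}/k)$. So the total is at most $C\sqrt\beta\,2^{k/2}/k$ for an absolute constant $C$ and all large $k$. Add vertices, each with a single arc of label $0$ to $o$, until there are exactly $n$.

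Every vertex has a path to $o$, and the only cycles are the triangles of the storage, one for each $e\in E$. Hence Lemma~\ref{L3} applies.

\emph{Step 4: Decoding.}
The vectors $\xi_e$ and the scores do not depend on $t$. For large $t$, the best cycle for every subgroup $S$ is therefore the one belonging to $e(S)$, and
\[
3\mu(S)=tG(S)-v(S).
\]
Every path from $c_d$ to $c_{d-1}$ has six arcs, and the best one contributes $2tG(S)-6\mu(S)=2v(S)$. It follows that $H_{c_d}(S)=2d\,v(S)$ for $0\le d\le D$.

A path from contender $i$ to $o$ begins with a link indexed by some $d$, $T$ and $\ell$. For large $t$, the best choice of $T$ is $T=S\cap Q_4$ by Step~2. The best choice of $\ell$ is any member of $S$, because the coefficient of $\chi_{\{\ell\}}$ is positive. With this $T$ and with $v=v(S)$,
\begin{align*}
H_i(S)&=tg_T(S)-2\mu(S)+\max_{0\le d\le D}\bigl(D^2-d^2+s_{i,d,T}+2dv\bigr)\\
&=tg_T(S)-2\mu(S)+D^2+v^2+\max_{0\le d\le D}\bigl(s_{i,d,T}-(d-v)^2\bigr).
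\end{align*}
The scores lie in $(0,1)$, so the last maximum is attained at $d=v$. Thus $H_i(S)$ equals $s_{i,v,T}$ plus a term that does not depend on $i$. By \eqref{E4}, the numbers $H_1(S),\dots,H_m(S)$ represent $\succ_S$.

Lemma~\ref{L3} gives a profile in which every subgroup orders the contenders as required. Finally, apply row multiplications on $1,\dots,m$ by one large factor in all individual matrices. Every $\A^S$ undergoes the same transformations, which preserve the order of the contenders and lift them above all other alternatives.
\end{proof}

\section{Conclusions}

With sufficiently many alternatives, the Eigenvector Method imposes no relation on the priorities of the subgroups of a committee. For example, all proper subgroups may agree on a strict ranking while the whole committee adopts its reverse. Seven alternatives are enough for this if there are three members, and no positive threshold on the inconsistency index prevents it. The row geometric mean ranking is free of such effects, since its logarithmic weights for a subgroup are, up to normalization, the averages of those of the members (see \citet{Cs18} for a characterization by aggregation invariance).

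Our lower bounds concern the realization of all patterns, and a particular paradox may need far fewer alternatives. The exact minimum for weights and the leading constants in Theorems~\ref{T2} and~\ref{T3} are not determined here. It is also open whether the order $2^{k/2}/k$ can be attained with arbitrarily small inconsistency.

\begin{thebibliography}{99}

\bibitem[Acz\'el and Saaty(1983)]{AS}
Acz\'el, J. and Saaty, T.~L. (1983). Procedures for synthesizing ratio judgements. \emph{Journal of Mathematical Psychology}, 27:93--102.

\bibitem[Akian et~al.(1998)]{ABG}
Akian, M., Bapat, R., and Gaubert, S. (1998). Asymptotics of the Perron eigenvalue and eigenvector using max-algebra. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 327:927--932.

\bibitem[Bartlett et~al.(1998)]{BMM}
Bartlett, P.~L., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10:2159--2173.

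\bibitem[Boz\'oki and Csat\'o(2026)]{BC}
Boz\'oki, S. and Csat\'o, L. (2026). Theoretical properties of the eigenvector method. arXiv:2603.24274.

\bibitem[Crawford and Williams(1985)]{CW}
Crawford, G. and Williams, C. (1985). A note on the analysis of subjective judgment matrices. \emph{Journal of Mathematical Psychology}, 29:387--405.

\bibitem[Csat\'o(2017)]{Cs17}
Csat\'o, L. (2017). Eigenvector Method and rank reversal in group decision making revisited. \emph{Fundamenta Informaticae}, 156:169--178.

\bibitem[Csat\'o(2018)]{Cs18}
Csat\'o, L. (2018). Characterization of the row geometric mean ranking with a group consensus axiom. \emph{Group Decision and Negotiation}, 27:1011--1027.

\bibitem[Draisma(2008)]{Draisma}
Draisma, J. (2008). A tropical approach to secant dimensions. \emph{Journal of Pure and Applied Algebra}, 212:349--363.

\bibitem[Furtado and Johnson(2026)]{FJ}
Furtado, S. and Johnson, C.~R. (2026). Existence of reciprocal matrices with specified orders for the right and inverse left Perron eigenvectors. arXiv:2605.16267.

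\bibitem[Hanson(1972)]{Hanson}
Hanson, D. (1972). On the product of the primes. \emph{Canadian Mathematical Bulletin}, 15:33--37.

\bibitem[Laface et~al.(2020)]{LMR}
Laface, A., Massarenti, A., and Rischter, R. (2020). On secant defectiveness and identifiability of Segre--Veronese varieties. arXiv:2006.02395.

\bibitem[Milnor(1964)]{Milnor}
Milnor, J. (1964). On the Betti numbers of real varieties. \emph{Proceedings of the American Mathematical Society}, 15:275--280.

\bibitem[P\'erez and Mokotoff(2016)]{PM}
P\'erez, J. and Mokotoff, E. (2016). Eigenvector priority function causes strong rank reversal in group decision making. \emph{Fundamenta Informaticae}, 144:255--261.

\bibitem[Saari(1989)]{Saari}
Saari, D.~G. (1989). A dictionary for voting paradoxes. \emph{Journal of Economic Theory}, 48:443--475.

\bibitem[Saaty(1980)]{Saaty}
Saaty, T.~L. (1980). \emph{The Analytic Hierarchy Process}. McGraw-Hill, New York.

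\bibitem[Tran(2013)]{Tran}
Tran, N.~M. (2013). Pairwise ranking: choice of method can produce arbitrarily different rank order. \emph{Linear Algebra and its Applications}, 438:1012--1024.

\bibitem[Warren(1968)]{Warren}
Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133:167--178.

\end{thebibliography}

\end{document}
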